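\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{Generalization of Reference Distribution Learning via Rounding:\\ A Short Proof}
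\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Reference Distribution Learning (GRDL), due to Wang and Fan, labels a graph by comparing its node embeddings with learned reference distributions. Its generalization bound was proved using Maurey's random sparsification, a lemma for composing covers, a volumetric net, and Dudley's entropy integral. This note obtains the bound, with slightly smaller constants, from one deterministic operation: rounding toward zero. The key observation is that the output of a linear layer, written in the singular basis of its input, lies in an $\ell_1$ ball whose radius does not depend on the dimension. One can therefore run the network, round after each layer, and count lattice points. A telescoping sum finishes the proof, which quotes only the standard Rademacher bound and Massart's finite-class inequality.
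\end{abstract}

\section{Introduction}

Graph neural networks produce one vector per node, and a graph classifier must turn these vectors into a label. The GRDL model of \citet{wang2024} computes the vectors with a graph isomorphism network (GIN) \citep{xu2019}. It then selects the class whose reference distribution is nearest in maximum mean discrepancy (MMD) \citep{gretton2012}. The main result of Wang and Fan, their Theorem 3.2, bounds the generalization error of this model through the norms of the weights, the references, and the data.

Their proof follows \citet{bartlett2017}. Each linear layer is approximated by random sampling, and the resulting covers are composed. The composition needs care, because a sampled layer need not obey the norm constraints on which the next cover relies.

We replace sampling by rounding in a suitable basis. Rounding toward zero cannot increase the Euclidean norm, so rounded layers can be fed directly into one another. The note makes two contributions.
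\begin{itemize}
\item We give a short proof of the GRDL bound.
\begin{itemize}
\item One elementary rounding lemma handles both the network and the references.
\item The two constants $24$ in the original bound become $21$ and $14$.
\end{itemize}
\item We clarify the scope of the statement. The original proof implicitly takes the activation to vanish at zero and the loss to be fixed in advance. The bound is false without either convention, and we give a corrected form for activations such as the sigmoid.
\end{itemize}
Section~\ref{sec:approach} describes the model and the rounding. Section~\ref{sec:theory} states the results, and Section~\ref{sec:related} reviews earlier work. The complete proof of the bound is in Appendices~\ref{app:setup} and~\ref{app:proof}.

\section{Proposed Approach}\label{sec:approach}

\subsection{Model Framework}

The sample is $\mathcal{G}=\{(G_i,y_i)\}_{i=1}^N$, with labels $y_i\in[K]$. Graph $G_i$ has $n_i$ nodes, adjacency matrix $\bA_i$, and feature matrix $\bX_i$. Stack the $\bX_i$ vertically into $\bX$, and put $\tilde\bA=\mathrm{diag}(\bA_1,\dots,\bA_N)+\mathbf{I}$.

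The GIN has $L$ layers. Each multiplies by $\tilde\bA$ and then applies an $r$-layer perceptron with activation $\sigma$ and no biases. Number the $J=Lr$ weight matrices consecutively, so that $\bW_{(l-1)r+i}$ is the matrix $\bW_i^{(l)}$ of \citet{wang2024}. The network computes
\begin{equation}\label{eq:net}
\bY_0=\bX,\qquad \bY_j=\psi_j(\bY_{j-1})\bW_j\quad(j\in[J]),\qquad \bH=\bY_J.
\end{equation}
Here $\psi_j(\bY)=\tilde\bA\bY$ at the first step of each GIN layer. At the other steps, $\psi_j$ applies $\sigma$ entrywise.

Let $\bH_i\in\R^{n_i\times d}$ be the block of $\bH$ belonging to $G_i$. The references $\bD_1,\dots,\bD_K\in\R^{m\times d}$ are stacked into $\bD$. Let $\phi$ be the Gaussian feature map, so that $\langle\phi(\bx),\phi(\bx')\rangle=\exp(-\theta\|\bx-\bx'\|_2^2)$, and let $\bar\phi$ denote its average over the rows of a matrix. The model outputs the scores $f(G_i)=(s_{i1},\dots,s_{iK})$, where
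\begin{equation}\label{eq:score}
s_{ik}=-\mathrm{MMD}^2(\bH_i,\bD_k)=-\|\bar\phi(\bH_i)-\bar\phi(\bD_k)\|^2 .
\end{equation}

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, $\|\cdot\|_\sigma$ is the spectral norm, and $\|\bW\|_{2,1}$ is the sum of the Euclidean norms of the columns of $\bW$.

\subsection{Design of the Rounded Network}

Fix, once and for all, a thin singular value decomposition $\bZ=\bU\bSig\bV^\top$ of every matrix $\bZ$. The coordinates of $\bZ\bW$ in the orthonormal columns of $\bU$ are the entries of $\bSig\bV^\top\bW$. For each column $\mathbf{w}$ of $\bW$, Cauchy--Schwarz gives $\|\bSig\bV^\top\mathbf{w}\|_1\le\|\bSig\|_2\|\bV^\top\mathbf{w}\|_2\le\|\bZ\|_2\|\mathbf{w}\|_2$. Summing over the columns yields
\begin{equation}\label{eq:key}
\|\bSig\bV^\top\bW\|_1\le\|\bZ\|_2\,\|\bW\|_{2,1}.
\end{equation}

These are the coordinates we round. Let $[\,\cdot\,]_\tau$ round every entry toward zero to a multiple of $\tau>0$. Given meshes $\tau_1,\dots,\tau_J$, the \emph{rounded network} computes
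\begin{equation}\label{eq:rounded}
\hat\bY_0=\bX,\qquad
\bZ_j:=\psi_j(\hat\bY_{j-1})=\bU_j\bSig_j\bV_j^\top,\qquad
\hat\bY_j=\bU_j\big[\bSig_j\bV_j^\top\bW_j\big]_{\tau_j},
\end{equation}
and returns $\hat\bH=\hat\bY_J$. The basis $\bU_j$ is determined by $\hat\bY_{j-1}$, so it adds nothing to the number of possible outputs. A small example shows why the basis matters.

\begin{example}
Let $\bZ=p^{-1}\mathbf{1}\mathbf{1}^\top\in\R^{p\times p}$ and $\bW=p^{-1/2}\mathbf{1}\in\R^{p\times1}$, so that $\|\bZ\|_2=\|\bW\|_{2,1}=1$. If $\tau>p^{-1/2}$, rounding the entries of $\bW$ or of $\bZ\bW$ gives zero, an error of $1$. In the singular basis, $\bZ\bW$ has only one nonzero coordinate, and the error is less than $\tau$ for every $p$.
\end{example}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}

\textbf{Data and architecture}~~Write $n=\min_i n_i$ and $c=\|\tilde\bA\|_\sigma$. Let $\bar d$ be the largest number of rows or columns of a weight matrix.

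\medskip\noindent
\textbf{Loss function}~~The population and empirical risks of $f$ under a loss $l_\gamma$ are
\[
L_\gamma(f)=\E\, l_\gamma(f(G),y),\qquad \hat L_\gamma(f)=\frac1N\sum_{i=1}^N l_\gamma(f(G_i),y_i).
\]

\subsection{Main Results}

\begin{assumption}\label{ass}
The following are fixed before the sample is drawn.
\begin{enumerate}[label=(\roman*)]
\item A $1$-Lipschitz activation $\sigma$ with $\sigma(0)=0$, and a kernel parameter $\theta>0$.
\item Positive numbers $\kappa_j$, $b_j$, and $b_D$. The class $\mathcal{F}$ consists of all models with $\|\bW_j\|_\sigma\le\kappa_j$ and $\|\bW_j\|_{2,1}\le b_j$ for $j\in[J]$, and $\|\bD\|_2\le b_D$.
\item A loss $l_\gamma:\R^K\times[K]\to[0,\gamma]$ that is $\mu$-Lipschitz in its first argument for $\|\cdot\|_2$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Generalization bound of GRDL]\label{thm:main}
Define
\[
R_G=c^{2L}\|\bX\|_2^2\ln(2\bar d^2)\Big(\prod_{j=1}^J\kappa_j^2\Big)\Big(\sum_{j=1}^J(b_j/\kappa_j)^{2/3}\Big)^3,
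\]
\[
v_1=\frac{64\theta KR_G\mu^2}{n},\qquad v_2=Km\bar d,\qquad v_3=\frac{24\sqrt{\theta N}\,b_D\mu}{\sqrt m}.
\]
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and let $\mathcal{G}$ be an i.i.d.\ sample from any distribution on labeled graphs. With probability at least $1-\delta$, all $f\in\mathcal{F}$ satisfy
\[
L_\gamma(f)\le\hat L_\gamma(f)+3\gamma\sqrt{\frac{\ln(2/\delta)}{2N}}
+\frac{8\gamma+21\sqrt{v_1+v_2}\,\ln N+14\gamma\sqrt{Nv_2\ln_+v_3}}{N},
\]
where $\ln_+x=\max\{0,\ln x\}$.
\end{theorem}

The bound of \citet{wang2024} has $24$ in place of both $21$ and $14$. It also has $\ln v_3$ under the square root, which presupposes $v_3\ge1$. It therefore follows from Theorem~\ref{thm:main}.

Two points in their wording need comment. They list the sigmoid as an admissible activation, although their estimate of the hidden-layer norms uses $\sigma(0)=0$. They also quantify over losses inside the probability statement, although their proof treats one fixed loss. Neither broader reading is true.

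\begin{proposition}[Scope of the bound]\label{prop:scope}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The bound, with either set of constants, can fail for the sigmoid activation.
\item It can also fail if the loss is chosen after seeing the sample.
\item Theorem~\ref{thm:main} holds for every $1$-Lipschitz $\sigma$ if $\|\bX\|_2$ is replaced by the quantity $B$ in \eqref{eq:B}. This quantity equals $\|\bX\|_2$ when $\sigma(0)=0$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:scope} is proved in Appendix~\ref{app:scope}. It is not used in the proof of the theorem.

\subsection{Proof Discussion}

The shortest earlier route we know is to apply the argument of \citet{bartlett2017} directly to \eqref{eq:net}. This already merges the two nested inductions of \citet{wang2024}, so we compare with that route.

\medskip\noindent
\textbf{I. No random sparsification}~~That argument expands $\bZ\bW$ in the normalized columns of $\bZ$. These need not be orthogonal, and Maurey's independent sampling is what makes the errors add in squares. By \eqref{eq:key}, the same $\ell_1$ bound is available in an orthonormal system, where any errors add in squares. The probabilistic existence argument is replaced by the inequality $\min\{\tau,|x|\}^2\le\tau|x|$.

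\medskip\noindent
\textbf{II. No repair between layers}~~A sampled layer can have a larger output than any admissible layer. Its cover must therefore be projected or recentered before the next layer is treated. \citet[Appendix A.4]{graf2022} record a factor $2$ for passing to external covers. The number of samples must also be rounded up to an integer. Neither issue arises in \eqref{eq:rounded}: rounding only decreases norms, and the lattice count holds for every real radius.

\medskip\noindent
\textbf{III. One tool for both modules}~~The same lattice count handles the references, so no volumetric net is needed. The MMD layer enters only through the Lipschitz constant of $\phi$, without estimating its three kernel sums separately.

\medskip\noindent
\textbf{IV. What is retained}~~The layerwise error recursion and the allocation of accuracy with exponent $2/3$ come from \citet{bartlett2017}. The final telescoping sum is classical chaining \citep{dudley1967}, written out directly. We do not claim a proof free of finite approximations, which Bartlett, Foster and Telgarsky ask for.

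\section{Related Work}\label{sec:related}

The closest earlier work is that of \citet{bartlett2017}, which builds on Maurey's lemma \citep{pisier1981} and its use for linear predictors by \citet{zhang2002}. Up to a constant, Lemma~\ref{lem:net} below is their covering bound; our contribution is its proof. The reduction of GRDL to separate approximations of $\bH$ and $\bD$, and the entrywise estimate in Lemma~\ref{lem:lip}, are due to \citet{wang2024}.

Other approaches to norm-based bounds give different conclusions. The PAC-Bayesian argument of \citet{neyshabur2018} replaces $\|\bW\|_{2,1}$ by the larger quantity $\sqrt{\bar d}\,\|\bW\|_2$. The peeling argument of \citet{golowich2018} gives a product of Frobenius norms. The chain rule of \citet{maurer2016} uses majorizing measures and loses a constant factor at each layer. Randomized compression is used by \citet{arora2018}, \citet{daniely2019}, and \citet{shamir2026}, under other assumptions or with other rates.

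Our ingredients have precedents. Thresholding estimates and entropy bounds for $\ell_1$ balls are classical \citep{schutt1984,devore1998}. Spectral coordinates have been used to cover kernel classes \citep{williamson2001}, and the spectra of hidden features appear in the bounds of \citet{suzuki2020} and \citet{li2026}. \citet{shamir2026} projects the first layer's input onto its principal directions. We have not seen \eqref{eq:key} and \eqref{eq:rounded} used in place of Maurey's lemma for spectrally normalized networks.

\section{Conclusions}

The generalization bound of GRDL follows from rounding each layer in the singular basis of its input and counting the results. The argument uses only that each $\psi_j$ is a fixed Lipschitz map vanishing at zero. It therefore also covers other aggregation rules with these properties.

\appendix

\section{Proof Setups}\label{app:setup}

\textbf{Loss vectors}~~Given the sample, let $\bu(\bH,\bD)\in[0,\gamma]^N$ be the vector of the $N$ losses computed from the scores \eqref{eq:score}. It is defined for all matrices $\bH,\bD$ of the right shapes, whether or not they come from a model. For $f\in\mathcal{F}$, write $\bu(f)$ for its value at the embeddings and references of $f$.

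\medskip\noindent
\textbf{Rademacher complexity}~~Let $\bzeta$ be uniform on $\{-1,1\}^N$, and put $\mathcal{R}=N^{-1}\E_{\bzeta}\sup_{f\in\mathcal{F}}\langle\bzeta,\bu(f)\rangle$. We quote two textbook facts \citep[Theorems 3.3 and 3.7]{mohri2018}. First, for a fixed loss with values in $[0,\gamma]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rad}
L_\gamma(f)\le\hat L_\gamma(f)+2\mathcal{R}+3\gamma\sqrt{\frac{\ln(2/\delta)}{2N}}\qquad\text{for all }f\in\mathcal{F}.
\end{equation}
Second, every finite nonempty set $\mathcal{C}\subset\R^N$ satisfies Massart's inequality
\begin{equation}\label{eq:massart}
\E\max_{\bx\in\mathcal{C}}\langle\bzeta,\bx\rangle\le\sqrt{2\ln|\mathcal{C}|}\;\max_{\bx\in\mathcal{C}}\|\bx\|_2 .
\end{equation}
It remains to bound $\mathcal{R}$ for a fixed sample.

\section{Proofs of the Lemmas and the Theorem}\label{app:proof}

\subsection{Lipschitz properties}

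\begin{lemma}\label{lem:lip}
With $\Lambda_H=4\mu\sqrt{\theta K/n}$ and $\Lambda_D=4\mu\sqrt{\theta N/m}$,
\[
\|\bu(\bH,\bD)-\bu(\bH',\bD')\|_2\le\Lambda_H\|\bH-\bH'\|_2+\Lambda_D\|\bD-\bD'\|_2 .
\]
\end{lemma}

\begin{proof}
We have $\|\phi(\bx)-\phi(\bx')\|^2=2-2e^{-\theta\|\bx-\bx'\|_2^2}\le2\theta\|\bx-\bx'\|_2^2$. By Cauchy--Schwarz, $\bar\phi$ is therefore $\sqrt{2\theta/q}$-Lipschitz on matrices with $q$ rows. The kernel takes values in $[0,1]$, so the MMD lies in $[0,\sqrt2]$, where squaring is $2\sqrt2$-Lipschitz. Hence
\[
|s_{ik}-s'_{ik}|\le4\sqrt{\theta/n}\,\|\bH_i-\bH'_i\|_2+4\sqrt{\theta/m}\,\|\bD_k-\bD'_k\|_2 .
\]
Take the Euclidean norm over $(i,k)$, apply the triangle inequality, and use that the loss is $\mu$-Lipschitz.
\end{proof}

\subsection{Counting rounded outputs}

\begin{lemma}[Rounding]\label{lem:round}
For $\bx\in\R^p$ and $\tau>0$,
\[
\|[\bx]_\tau\|_2\le\|\bx\|_2,\qquad \|\bx-[\bx]_\tau\|_2^2\le\min\{\tau\|\bx\|_1,\ \tau^2p\}.
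\]
For every real $M\ge0$, the number of values of $[\bx]_\tau$ on the ball $\|\bx\|_1\le M\tau$ is at most
\[
\min\Big\{(2p+1)^M,\ \Big(e+\frac{eM}{2p}\Big)^{2p}\Big\}.
\]
\end{lemma}

\begin{proof}
Coordinate $i$ moves toward zero by at most $\min\{\tau,|x_i|\}$, which gives the norm bounds. The positive and negative parts of $[\bx]_\tau/\tau$ form $2p$ nonnegative integers with sum at most $\lfloor M\rfloor$. There are $\binom{2p+\lfloor M\rfloor}{2p}$ such tuples. This is also the number of multisets of size $\lfloor M\rfloor$ on $2p+1$ symbols, so it is at most $(2p+1)^M$. The other bound follows from $\binom ab\le(ea/b)^b$.
\end{proof}

\begin{lemma}[Rounding the network]\label{lem:net}
For every $\eta>0$ there are meshes, independent of the weights, such that $\|\bH-\hat\bH\|_2\le\eta$ for all $f\in\mathcal{F}$, and $\hat\bH$ takes at most $\exp(2R_G/\eta^2)$ values as $f$ ranges over $\mathcal{F}$.
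\end{lemma}

\begin{proof}
The map $\psi_j$ vanishes at zero and is $c_j$-Lipschitz, where $c_j=c$ at the $L$ aggregation steps and $c_j=1$ otherwise. Put
\[
P_j=\|\bX\|_2\prod_{i\le j}c_i\kappa_i,\qquad a_j=b_j/\kappa_j,\qquad S=\sum_{j=1}^J a_j^{2/3},
\]
so that $R_G=P_J^2S^3\ln(2\bar d^2)$. If $P_J=0$, then $\bH=\hat\bH=0$ for any meshes. Otherwise take
\[
M_j=a_j^{2/3}(SP_J/\eta)^2,\qquad \tau_j=a_jP_j/M_j .
\]

\emph{Size.} Rounding does not increase the Euclidean norm, so $\|\hat\bY_j\|_2\le\kappa_j\|\bZ_j\|_2$. By induction, $\|\bZ_j\|_2\le c_jP_{j-1}$. Now \eqref{eq:key} gives
\[
\|\bSig_j\bV_j^\top\bW_j\|_1\le c_jP_{j-1}b_j=a_jP_j=M_j\tau_j .
\]

\emph{Count.} This matrix has at most $\bar d^2$ entries, and $\hat\bY_{j-1}$ determines $\bU_j$. By Lemma~\ref{lem:round}, each value of $\hat\bY_{j-1}$ leads to at most $(2\bar d^2+1)^{M_j}\le(2\bar d^2)^{2M_j}$ values of $\hat\bY_j$. The logarithm of the number of final outputs is thus at most $2\ln(2\bar d^2)\sum_jM_j=2R_G/\eta^2$.

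\emph{Error.} Since $\bU_j$ has orthonormal columns, Lemma~\ref{lem:round} gives $\|\bZ_j\bW_j-\hat\bY_j\|_2\le\tau_j\sqrt{M_j}=a_jP_j/\sqrt{M_j}$. Also $\|\bY_j-\bZ_j\bW_j\|_2\le c_j\kappa_j\|\bY_{j-1}-\hat\bY_{j-1}\|_2$. Adding these and dividing by $P_j$, we get
\[
\frac{\|\bY_j-\hat\bY_j\|_2}{P_j}\le\frac{\|\bY_{j-1}-\hat\bY_{j-1}\|_2}{P_{j-1}}+\frac{\eta}{P_J}\cdot\frac{a_j^{2/3}}{S}.
\]
Summing over $j$ gives $\|\bH-\hat\bH\|_2\le\eta$.
\end{proof}

\begin{lemma}[Rounding the whole model]\label{lem:model}
For every $\epsilon>0$ there is a map $\hat\bu_\epsilon:\mathcal{F}\to\R^N$ with $\|\bu(f)-\hat\bu_\epsilon(f)\|_2\le\epsilon$ that takes at most $e^{h(\epsilon)}$ values, where
\[
h(\epsilon)=\frac{2(v_1+v_2)}{\epsilon^2}+4v_2\ln_+v_3 .
\]
\end{lemma}

\begin{proof}
We take $\hat\bu_\epsilon(f)=\bu(\hat\bH,\hat\bD)$ and make each of the two terms in Lemma~\ref{lem:lip} at most $\epsilon/2$. Note that $v_1=4\Lambda_H^2R_G$ and $v_3=6\Lambda_Db_D$.

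For $\hat\bH$, use Lemma~\ref{lem:net} with $\eta=\epsilon/(2\Lambda_H)$. This gives at most $\exp(2v_1/\epsilon^2)$ values.

For $\hat\bD$, put $\rho=v_3/\epsilon$. If $\rho\le3$, the single choice $\hat\bD=0$ suffices. Otherwise take $\hat\bD=[\bD]_\tau$, where $p=Kmd\le v_2$ and $\tau=\epsilon/(2\Lambda_D\sqrt p)$. Then $\Lambda_D\|\bD-\hat\bD\|_2\le\epsilon/2$ and $\|\bD\|_1\le\sqrt p\,b_D=(p\rho/3)\tau$. By Lemma~\ref{lem:round} and $\rho>3$, there are at most $(e+e\rho/6)^{2p}\le\rho^{4v_2}$ values of $\hat\bD$. Finally,
\[
4\ln\rho=4\ln v_3+2\ln(\epsilon^{-2})\le4\ln_+v_3+2\epsilon^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $T=\lfloor\log_4N\rfloor$ and $\epsilon_t=4^{-t}\gamma\sqrt N$. Put $\bu_0=0$ and $\bu_t=\hat\bu_{\epsilon_t}$ for $t\ge1$. Then $\|\bu(f)-\bu_t(f)\|_2\le\epsilon_t$ for all $t\ge0$. Write
\[
\bu(f)=\big(\bu(f)-\bu_T(f)\big)+\sum_{t=1}^T\big(\bu_t(f)-\bu_{t-1}(f)\big).
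\]
The inner product of the first term with $\bzeta$ is at most $\sqrt N\epsilon_T\le4\gamma$. The $t$-th summand has norm at most $5\epsilon_t$. Since $h$ is decreasing, it takes at most $e^{2h(\epsilon_t)}$ values. Applying \eqref{eq:massart} to each summand gives
\[
N\mathcal{R}\le4\gamma+\sum_{t=1}^T10\,\epsilon_t\sqrt{h(\epsilon_t)}
\le4\gamma+\frac{10\sqrt2}{\ln4}\sqrt{v_1+v_2}\,\ln N+\frac{20}{3}\gamma\sqrt{Nv_2\ln_+v_3}.
\]
The last step uses $\sqrt{x+y}\le\sqrt x+\sqrt y$ and $\sum_{t\ge1}\epsilon_t=\gamma\sqrt N/3$. Substitute this into \eqref{eq:rad}, and note that $20\sqrt2/\ln4<21$ and $40/3<14$.
\end{proof}

\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

In both counterexamples, $m=\theta=\mu=\gamma=1$, $\delta=1/2$, and all labels equal $1$.

\begin{proof}[Proof of (a)]
Let $\sigma$ be the sigmoid. Take $L=K=2$, $d=b_D=1$, $\bD=0$, and $l_\gamma(\mathbf{s},y)=\min\{1,|s_1|\}$. Let $G$ be the complete graph on $q$ nodes, with $q$ uniform on $[2N]$ and a single feature equal to zero. If all nodes have embedding $z$, the loss is $\min\{1,2-2e^{-z^2}\}$. This is at most $0.02$ for $|z|\le0.1$ and equals $1$ for $z\ge0.9$.

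Assign distinct powers $w_I$ of $4N$ to the subsets $I\subseteq[2N]$, so that the numbers $\sigma(qw_I)$ are distinct over all pairs $(q,I)$. Sigmoid networks of width $4$ and arbitrary depth, with biases and affine output, are dense in $C([0,1])$ \citep[Theorem 3.2]{kidger2020}. Hence one such network $g$ satisfies
\[
\big|g(\sigma(qw_I))-\mathbf{1}[q\notin I]\big|\le0.1\qquad\text{for all }q\text{ and }I.
\]
A hidden unit with zero incoming weights outputs $1/2$ and can supply the biases of the next layer. So $x\mapsto g(\sigma(xw_I))$ is a bias-free perceptron of width $5$, whose depth $r\ge2$ does not depend on $I$.

Use this perceptron in the second GIN layer. Let the first GIN layer output the constant $1$, again from a unit with zero incoming weights. Every node of $G$ then has embedding $g(\sigma(qw_I))$. Choose $\kappa_j,b_j$ large enough to admit these finitely many models.

For any sample, let $I$ be the set of observed graph sizes. The corresponding model has $\hat L_\gamma\le0.02$ and $L_\gamma\ge1/2$. But $\bX=0$, so $v_1=0$, while $v_2=10$ and $v_3=24\sqrt N$. The asserted bound on the gap tends to zero as $N\to\infty$.
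\end{proof}

\begin{proof}[Proof of (b)]
Take single-node graphs with feature $\bx\in\R^3$. Let $L=r=1$, $K=3$, $\bW_1=\mathbf{I}$, and $\bD_k=\mathbf{e}_k^\top$, with fixed norm bounds admitting this model $f$. The score map $\bx\mapsto(2e^{-\|\bx-\mathbf{e}_k\|_2^2}-2)_{k\le3}$ has invertible derivative at zero. We can therefore choose a bounded distribution of $\bx$ for which $f(G)$ is uniform on a small ball in $\R^3$.

After seeing the sample, choose $l_\gamma(\mathbf{s},y)=\min\{1,\min_i\|\mathbf{s}-f(G_i)\|_2\}$. Then $\hat L_\gamma(f)=0$. For a small constant $\alpha>0$, any $N$ balls of radius $\alpha N^{-1/3}$ cover at most half of the score ball, so $L_\gamma(f)\ge\alpha N^{-1/3}/2$. Since $\|\bX\|_2^2=O(N)$, the asserted bound is $O(N^{-1/2}\ln N)$, which is smaller for large $N$.
\end{proof}

\begin{proof}[Proof of (c)]
With $c_j$ as in Lemma~\ref{lem:net}, put
\begin{equation}\label{eq:B}
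\pi_j=c_j\prod_{i<j}c_i\kappa_i,\qquad B=\|\bX\|_2+\sum_{j=2}^J\frac{\|\psi_j(0)\|_2}{\pi_j}.
\end{equation}
The condition $\sigma(0)=0$ was used only to obtain $\|\bZ_j\|_2\le c_jP_{j-1}$. In general, $\|\bZ_1\|_2\le\pi_1\|\bX\|_2$, and for $j\ge2$,
\[
\|\bZ_j\|_2\le c_j\kappa_{j-1}\|\bZ_{j-1}\|_2+\|\psi_j(0)\|_2 .
\]
Dividing by $\pi_j$ and summing gives $\|\bZ_j\|_2\le\pi_jB$. This is the required estimate once $B$ replaces $\|\bX\|_2$ in $P_j$ and $R_G$. The rest of the proof is unchanged.
\end{proof}

\end{document}
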